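\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\supp}{\operatorname{supp}}

\title{Pairwise Janossy Pooling Is Almost Bi-Lipschitz\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most neural networks for multisets sum a function over the points of the input or over its pairs of points. Such Janossy pooling is known to be non-injective when the function is piecewise linear, and not bi-Lipschitz when it is smooth. We show that, outside these two classes, summation over pairs comes within a subpolynomial factor of being bi-Lipschitz. For multisets of $n$ points in $[0,1]^d$ we construct a Lipschitz pairwise pooling into $\RR^{2nd+1}$ that shrinks a small Wasserstein distance $\delta$ by a factor of at most $\exp(O((\log 1/\delta)^{\gamma}))$, where $\gamma=\gamma(n)<1$. In particular, this one map is lower H\"older with every exponent above $1$. No Deep Sets model of any finite dimension has this property. On sets whose points are at least $R$ apart, a piecewise linear version has distortion $R^{-o(1)}$ in dimension $2nd+1$, and polylogarithmic distortion in dimension $o(\log 1/R)$. The main tool is a labelling of pairs, related to Erd\H{o}s--Gy\'arf\'as colorings, that uses few labels and still gives linearly independent vectors to the points of every $n$-point set.
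\end{abstract}

\section{Introduction}

A permutation invariant network turns a multiset $X=\{x_1,\dots,x_n\}$ into a vector of fixed length. Deep Sets \cite{deepsets} does this with a sum over points, and relation networks \cite{relational} with a sum over pairs:
\[
F(X)=\sum_{a} f(x_a),\qquad\qquad F(X)=\sum_{a\neq b} f(x_a,x_b).
\]
These are the cases $k=1$ and $k=2$ of $k$-ary Janossy pooling \cite{murphy}. Ideally $F$ should be bi-Lipschitz, so that distances between outputs are comparable to Wasserstein distances between inputs.

Maps based on sorting achieve this in dimension about $2nd$ \cite{balan,quant}. For summation, the known results on stability are mostly negative. Deep Sets can be injective in dimension $2nd+1$, but it is not bi-Lipschitz if $f$ has a point of differentiability \cite{amir}. Smooth invariant maps are not bi-Lipschitz either \cite{cahill}. Davidson and Dym \cite{davidson} measure the failure by a lower H\"older exponent in expectation, which is $3/2$ for ReLU sums and at least $n$ for smooth sums. Lower bounds on the dimension that Janossy pooling needs for universality are given in \cite{syed}.

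The closest work to this one is by Reshef and Dym \cite{reshef}. They prove that for $k<n$ the $k$-ary pooling of a continuous piecewise linear (CPwL) function is never injective. They also give a bi-Lipschitz CPwL Deep Sets model for sets whose points are $R$ apart, with output dimension of order $R^{-d}$. They then ask what can be done with functions that are neither CPwL nor smooth, and single out $k=2$. We study the quantitative form of their question.

\medskip\noindent\textbf{Main Question:} How close to bi-Lipschitz can pairwise pooling be in a fixed output dimension, and can it get closer than Deep Sets?

\paragraph{Main Results}
The first result, Theorem~\ref{thm:main}, gives a pairwise pooling $F$ with values in $\RR^{2nd+1}$ such that
\[
d_W(X,Y)^{1+o(1)}\le\|F(X)-F(Y)\|\le C\,d_W(X,Y)\qquad\text{as } d_W(X,Y)\to0 .
\]
This holds uniformly over all multisets, including those with repeated points. The dimension is within a factor of about two of the minimum $nd$ for a continuous injective map. To our knowledge, no such Janossy pooling was known for any fixed arity and general $n$, in any finite dimension.

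The second result, Theorem~\ref{thm:cpwl}, is a CPwL version for $R$-separated sets. It reduces the output dimension from the $R^{-d}$ of \cite{reshef} to $2nd+1$, with distortion $R^{-o(1)}$.

Proposition~\ref{prop:lower} shows that the pairs are essential. Deep Sets in dimension $m$ has distortion $\Omega(R^{-1/m})$, whatever function is pooled. So at fixed dimension, passing from points to pairs changes the optimal distortion from polynomial to subpolynomial in $1/R$. The same proposition shows that some loss is unavoidable for Lipschitz functions of pairs once $n\geq 4$.

\paragraph{Paper Structure}
Section~\ref{sec:problem} fixes notation. Section~\ref{sec:general} proves the result for general multisets, and Section~\ref{sec:separated} treats separated sets and lower bounds. Section~\ref{sec:future} discusses limitations. The combinatorial theorem behind the construction is proved in the appendix.

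\section{Problem Statement}\label{sec:problem}

Fix $n\ge2$ and $d\ge1$. We write $|\cdot|$ for the $\ell_\infty$ norm on inputs and $\|\cdot\|$ for the Euclidean norm on outputs. Let $\M_n(\Omega)$ be the space of multisets of $n$ points of $\Omega\subset\RR^d$, with the Wasserstein metric
\[
d_W(X,Y)=\min_{\pi\in S_n}\sum_{a=1}^n|x_a-y_{\pi(a)}| .
\]
A multiset is \emph{$R$-separated} if $|x_a-x_b|\ge R$ whenever $a\ne b$.

The \emph{$k$-ary Janossy pooling} of $f:(\RR^d)^k\to\RR^m$ is the sum $F(X)$ of $f(x_{a_1},\dots,x_{a_k})$ over all ordered $k$-tuples of distinct indices. We call it \emph{pairwise} when $k=2$. Since $f$ may ignore some of its arguments, every pairwise pooling is also a $k$-ary pooling for $2\le k\le n$. A function is CPwL if it is continuous and affine on each of finitely many polyhedra that cover its domain.

The \emph{distortion} of $F$ on a family of multisets is the supremum of $\|F(X)-F(Y)\|/d_W(X,Y)$ over distinct members of the family, divided by the infimum. We say that $F$ is \emph{lower H\"older with exponent $\alpha$} if $\|F(X)-F(Y)\|\ge c_\alpha\, d_W(X,Y)^\alpha$ for some $c_\alpha>0$ and all $X,Y$.

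The constants $C,c>0$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $n$ and $d$ unless stated otherwise. In particular they do not depend on $m$. We put
\[
\gamma=1-\frac1{2+\log_2 n},\qquad\qquad \Lambda_m(L)=L^{C}\exp\!\big(CL^\gamma/m\big)\quad(L\ge2),
\]
where $C$ is sufficiently large.

\section{Almost bi-Lipschitz pooling for general domains}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $m\ge2nd+1$ there is a Lipschitz function $f:(\RR^d)^2\to\RR^m$ whose pairwise pooling $F$ has the following property. For all distinct $X,Y\in\M_n([0,1]^d)$, with $\delta=d_W(X,Y)$,
\[
\frac{\delta}{\Lambda_m\big(2+\log_+(1/\delta)\big)}\le\|F(X)-F(Y)\|\le C\delta .
\]
In particular, $F$ is injective and lower H\"older with every exponent $\alpha>1$.
\end{theorem}

To see the difficulty, consider Deep Sets on the line. There are about $1/\delta$ sites for a point, and each site has an increment $f(z+\delta)-f(z)$ of norm $O(\delta)$ in $\RR^m$. Two of these increments must be within $O(\delta^{1+1/m})$ of each other. Moving one point forward at the first site and another point backward at the second is then almost invisible. The loss is polynomial because every site needs its own direction in $\RR^m$.

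With pairs, the direction assigned to a point may depend on the other points, and we only have to tell apart the $n$ sites that are occupied. We will show that $\delta^{-o(1)}$ labels for pairs of sites are enough for this.

We identify a half-open dyadic cube of side $2^{-j}$ in $[0,1)^d$ with a string of length $j$ over the alphabet $\{0,1\}^d$, by binary expansion. Let $P=\lfloor\log_2n\rfloor$, and define window lengths
\[
L_0(j)=0,\qquad L_i(j)=\big\lceil j^{\,i/(P+1)}\big\rceil\quad(1\le i\le P+1).
\]

\begin{definition}\label{def:labels}
Two strings $Q,Q'$ of length $j$ \emph{resonate} if their last $L_1(j)$ letters agree. In that case their \emph{order} is the largest $i\le P$ for which their last $L_{i+1}(j)$ letters agree. Their \emph{tag} consists of this $i$ and the last $L_i(j)$ letters of $Q$.

For $s\ge1$, the \emph{$s$-record} of two strings of length $\ell$ is a list with one entry for every $0\le j\le\ell-s$ such that
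\begin{itemize}
\item the prefixes of length $j$ resonate, and
\item the strings differ in at least one of the positions $j+1,\dots,j+s$.
\end{itemize}
The entry contains $j$, the tag of the two prefixes, and the letters of both strings in these $s$ positions.

We write $\operatorname{rec}(Q,Q')$ for the $1$-record. The \emph{label} $\lambda(Q,Q')$ of a resonating pair consists of its tag and $\operatorname{rec}(Q,Q')$. Other pairs have no label.
\end{definition}

\begin{theorem}\label{thm:labels}
\begin{enumerate}
\item[(a)] Fix $s$. An $s$-record of strings of length $\ell\ge1$ has $O(\ell^\gamma)$ entries, and there are at most $\exp(O(\ell^\gamma))$ such records. Here the constants may also depend on $s$.
\item[(b)] Let $u,w$ be functions on the strings of length $j$. Suppose that $w$ takes nonnegative integer values with sum at most $n$, and that $u$ is real valued with $\supp u\subset\supp w$. Then
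\[
\max_Q|u(Q)|\lesssim\max_{\lambda}\Big|\sum_{(Q,Q'):\,\lambda(Q,Q')=\lambda}u(Q)\,w(Q')\Big| .
\]
\end{enumerate}
\end{theorem}

The idea of recording differences at several resolutions, and then selecting a suitable resolution by pigeonholing, is due to Conlon, Fox, Lee and Sudakov \cite{cfls}, following Mubayi \cite{mubayi}. They use it to color complete graphs with a subpolynomial number of colors so that every $p$ vertices span at least $p-1$ colors. We need linear independence instead of a count of colors, and we need the labels at different scales to be consistent. The proof of Theorem~\ref{thm:labels} is in Appendix~\ref{app}.

We use the labels to build a feature map with values in $\ell_1$. We then show that its pooling is lower Lipschitz and has few essentially different increments. A random linear map to $\RR^m$ completes the proof.

\subsection{The feature map}\label{sec:features}

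We carry a parameter $R\ge0$, which is $0$ for Theorem~\ref{thm:main} and positive in Section~\ref{sec:separated}. Let $J=\lfloor\log_2(1/R)\rfloor$, with $J=\infty$ if $R=0$. Fix the constants
\[
q=2nd+1,\qquad A=3q,\qquad K=20n,\qquad \varrho=\frac1{2An}.
\]
Let $N=2^s\ge10/\varrho$ be a large constant, to be chosen in Proposition~\ref{prop:features}. Then choose $\varepsilon>0$ with $2AKn\varepsilon\le1$ and $n\varepsilon\le1/(4N)$. Rescaling the inputs only changes constants, so we work in the cube $\Omega=[0,\varepsilon]^d$.

For $h$ a power of two, let $\K_h$ be the Kuhn triangulation of $\RR^{2d}$, cut out by the hyperplanes $z_i\in h\ZZ$ and $z_i-z_{i'}\in h\ZZ$. It is invariant under translation by $h\ZZ^{2d}$, and $\K_{h/2}$ refines $\K_h$.

A vertex $v=(\alpha,\beta)$ of $\K_{1/N}$ is \emph{admissible} if $\alpha,\beta\in(0,1)^d$ and $|\alpha-\beta|\ge3/N$. Let $\psi_v$ be its hat function: it is affine on each simplex, equal to $1$ at $v$, and equal to $0$ at all other vertices. Put $\Gamma=(\psi_v)_{v\text{ admissible}}$. The map $\Gamma$ vanishes on the boundary of $[0,1]^{2d}$. Every point $(\xi,\xi')$ of a simplex that has an admissible vertex satisfies $|\xi-\xi'|\ge1/N$.

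For $x\in[0,1)^d$, let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$, and let $\xi_j(x)=2^jx\bmod1$ be its local coordinate. With $e_\lambda$ denoting a standard basis vector, define
\begin{equation}\label{eq:fj}
f_j(x,y)=2^{-j}\,\Gamma\big(\xi_j(x),\xi_j(y)\big)\otimes e_{\lambda(Q_j(x),Q_j(y))}
\end{equation}
if $Q_j(x)$ and $Q_j(y)$ resonate. Set $f_j(x,y)=0$ otherwise, and also outside $[0,1)^{2d}$.

Because $\Gamma$ vanishes on the boundary, $f_j$ is continuous. It is affine on each simplex of $\K_{2^{-j-s}}$, and has at most $2d+1$ nonzero coordinates at any point. In the $\ell_1$ norm it is $O(1)$-Lipschitz and bounded by $2^{-j}$.

To avoid cube boundaries we use several shifted dyadic grids, a standard device (see, e.g., \cite{chan}). Let $T=\{\frac iq(1,\dots,1):0\le i<q\}$, and put
\[
\varphi(x,y)=\Big(x,\ \big((j+1)^{-2}f_j(x+t,y+t)\big)_{t\in T,\ 0\le j\le J}\Big)\in\ell_1 .
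\]
Different pairs $(t,j)$ use disjoint coordinates. The map $\varphi$ is $O(1)$-Lipschitz, and so is its pairwise pooling $\Phi$.

\subsection{The features are lower Lipschitz}

Let $X,Y\in\M_n(\Omega)$ be distinct, and put $\delta=d_W(X,Y)$. Index them along an optimal matching, so that $\delta=\sum_a|x_a-y_a|$. Let $E$ be the largest absolute value of a coordinate of $\sum_a(x_a-y_a)$ or of any of the vectors
\[
\sum_{a\ne b}\big[f_j(x_a+t,x_b+t)-f_j(y_a+t,y_b+t)\big],\qquad t\in T,\quad 2^{-j}\ge\max(\delta,R).
\]

\begin{proposition}\label{prop:features}
If $N$ is large enough, then $E\ge c\delta$ whenever $\delta\ge R$ or $X$ is $R$-separated.
\end{proposition}

\begin{proof}
The constants in this proof do not depend on $N$.

\textbf{Step 1: frames.} Let $K\delta\le r\le Kn\varepsilon$, and choose $j\ge0$ such that $H=2^{-j}\in[Ar,2Ar)$.

Since $q$ is odd, for each real $z$ the $q$ numbers $2^j(z+i/q)$ are equally spaced modulo $1$. At most one of them is closer than $1/A$ to an integer. The points of $X$ have $nd<q$ coordinates in total, so some $t\in T$ satisfies
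\[
\xi_a:=\xi_j(x_a+t)\in[1/A,\,1-1/A]^d\qquad\text{for all }a.
\]
We call $(j,t)$ a \emph{frame at scale $r$}. Put $Q_a=Q_j(x_a+t)$.

We have $\delta/H\le1/(AK)=\varrho/10$. Hence $y_a+t$ also lies in $Q_a$, and its local coordinate $\zeta_a$ satisfies $|\zeta_a-\xi_a|\le\varrho/10$. Points $x_a,x_b$ with $Q_a\neq Q_b$ are at distance at least $2H/A\ge2r$.

A \emph{test function} is a linear combination of the admissible hat functions with coefficients in $[-1,1]$. It vanishes on the diagonal. The pooled values of $f_j$ have $O(1)$ nonzero coordinates. So if $H\ge R$, then for every test function $G$ and every label $\lambda$,
\begin{equation}\label{eq:test}
H\,\Big|\sum_{(a,b):\,\lambda(Q_a,Q_b)=\lambda}\big[G(\xi_a,\xi_b)-G(\zeta_a,\zeta_b)\big]\Big|\lesssim E .
\end{equation}

\textbf{Step 2: sums over clusters.} Call $S\subset[n]$ \emph{$r$-isolated} if $|x_a-x_b|\ge r$ for all $a\in S$ and $b\notin S$. Let
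\[
M(r)=\max\Big\{\Big|\sum_{a\in S}(x_a-y_a)\Big|:\ S\text{ is $r$-isolated}\Big\}.
\]
We show that
\begin{equation}\label{eq:clusters}
M(K\delta)\lesssim E .
\end{equation}
For $r>\varepsilon$ the only isolated sets are $\emptyset$ and $[n]$, so $M(r)\le E$. Also $M(r)=M(2r)$ unless $[r,2r)$ contains a distance between two points of $X$. This exception occurs for at most $n^2$ of the scales $r=2^iK\delta$, $i\ge0$. It therefore suffices to prove
\begin{equation}\label{eq:step}
M(r)\lesssim M(2r)+E
\end{equation}
at each exceptional scale.

Take a frame at such a scale $r$. It has $H\ge R$, either because $\delta\ge R$, or because $X$ is $R$-separated and so $r>R/2$.

Join two indices $a,b$ if $|\xi_a-\xi_b|<\varrho$, whether or not $Q_a=Q_b$. Let $B$ be a connected component of this graph, and fix a coordinate $i\in[d]$. Define $G$ by its values at the vertices of $\K_{1/N}$. The value at $(\alpha,\beta)$ is $\alpha_i$ if
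\[
|\alpha-\xi_a|\le\varrho/4\ \text{ for some }a\in B\qquad\text{and}\qquad|\beta-\xi_b|\le\varrho/4\ \text{ for some }b\notin B,
\]
and it is $0$ otherwise. The vertices of the first kind are admissible, so $G$ is a test function.

Since $1/N\le\varrho/10$, all vertices of the simplices containing $(\xi_a,\xi_b)$ or $(\zeta_a,\zeta_b)$ lie within $\varrho/5$ of $(\xi_a,\xi_b)$. Consequently
\[
H\big[G(\xi_a,\xi_b)-G(\zeta_a,\zeta_b)\big]=
\begin{cases}(x_a-y_a)_i&\text{if }a\in B\text{ and }b\notin B,\\ 0&\text{otherwise.}\end{cases}
\]
Put
\[
u(Q)=\sum_{a\in B,\ Q_a=Q}(x_a-y_a)_i,\qquad w(Q)=\#\{b\notin B:\ Q_b=Q\}.
\]
Then \eqref{eq:test} says that all the sums in Theorem~\ref{thm:labels}(b) are $O(E)$.

If $w(Q)=0$, then $u(Q)$ is a sum over all indices in $Q$. These form a $2r$-isolated set, so $|u(Q)|\le M(2r)$. Replace $u(Q)$ by $0$ at all such cubes. This changes the sums by $O(M(2r))$ and ensures $\supp u\subset\supp w$. Theorem~\ref{thm:labels}(b) now gives $|u(Q)|\lesssim M(2r)+E$ for every $Q$.

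Finally, if $a,b\in B$ and $Q_a=Q_b$, then $|x_a-x_b|\le n\varrho H<r$. So every $r$-isolated set is a disjoint union of at most $n$ sets of the form $\{a\in B:Q_a=Q\}$. This proves \eqref{eq:step}, and hence \eqref{eq:clusters}.

If $K\delta\le R$, then by hypothesis $X$ is $R$-separated. Every singleton is then $K\delta$-isolated, and $\delta\le nM(K\delta)\lesssim E$ as required. We may therefore assume $K\delta>R$.

\textbf{Step 3: the shape of each cluster.} Take a frame at scale $r=K\delta$. It has $H\ge R$. Let $w(Q)$ now be the number of indices $a$ with $Q_a=Q$. For a multi-index $\kappa$ put
\[
u_\kappa(Q)=\sum_{a:\,Q_a=Q}(\xi_a^\kappa-\zeta_a^\kappa).
\]
We claim that
\begin{equation}\label{eq:moments}
|u_\kappa(Q)|\lesssim E/H+1/N\qquad\text{for all $Q$ and all $\kappa$ of degree at most }n.
\end{equation}
Degree $0$ is trivial, and degree $1$ follows from \eqref{eq:clusters}. For higher degree, write $\xi^\kappa=\xi^{(i)}\xi^{\kappa'}$, where $\xi^{(i)}$ is the $i$th coordinate of $\xi$. Consider the polynomial
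\[
p(\xi,\xi')=\big(\xi^{(i)}-\xi'^{(i)}\big)\,\xi^{\kappa'} .
\]
Let $G$ be the test function that agrees with $p$ at the admissible vertices. The polynomial $p$ is $O(1)$-Lipschitz on $[0,1]^{2d}$ and vanishes on the diagonal. All our local coordinates are more than $1/N$ away from the boundary. Hence $|G-p|\lesssim1/N$ at all the points $(\xi_a,\xi_b)$ and $(\zeta_a,\zeta_b)$.

For any two cubes $Q,Q'$, expanding $p$ gives
\[
\sum_{Q_a=Q,\ Q_b=Q'}\big[p(\xi_a,\xi_b)-p(\zeta_a,\zeta_b)\big]=u_\kappa(Q)\,w(Q')+O(E/H+1/N).
\]
Indeed, the remaining term is a difference between two products of moments of lower degree, and the induction hypothesis applies to these. Now \eqref{eq:test} and Theorem~\ref{thm:labels}(b) give \eqref{eq:moments}.

To conclude, match $X$ to $Y$ optimally within each cube. The total cost is at least $\delta$. So for some $Q$, the multisets $\{\xi_a:Q_a=Q\}$ and $\{\zeta_a:Q_a=Q\}$ are at Wasserstein distance at least $\delta/(nH)>1/(2AKn)$.

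A multiset of at most $n$ points is determined by its moments of degree at most $n$, by Newton's identities applied to its one-dimensional projections. By compactness of $[0,1]^d$, there is therefore a constant $c_0>0$ such that $|u_\kappa(Q)|\ge c_0$ for some $\kappa$ of degree at most $n$. Choose $N$ so large that the term $1/N$ in \eqref{eq:moments} contributes at most $c_0/2$. Then $E\gtrsim H\ge\delta$.
\end{proof}

\subsection{The features have few increments}

From now on $N=2^s$ is fixed. For $(x,y)\in[0,1)^{2d}$ and each level $j$, select by a fixed rule a simplex $\Delta_j\subset[0,1]^{2d}$ of $\K_{1/N}$ that contains $(\xi_j(x),\xi_j(y))$. Call $j$ \emph{live} if $Q_j(x)$ and $Q_j(y)$ resonate and $\Delta_j$ has an admissible vertex. If $j$ is not live, then $f_j$ vanishes on the corresponding simplex of $\K_{2^{-j-s}}$.

The \emph{code of $(x,y)$ to depth $\ell$} is the list of triples $\big(j,\Delta_j,\lambda(Q_j(x),Q_j(y))\big)$ over all live $j\le\ell$.

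\begin{lemma}\label{lem:codes}
For $\ell\ge1$ there are at most $\exp(O(\ell^\gamma))$ codes to depth $\ell$.
\end{lemma}

\begin{proof}
At a live level $j$ we have $|\xi_j(x)-\xi_j(y)|\ge2^{-s}$. The expansions of $x$ and $y$ therefore differ in one of the positions $j+1,\dots,j+s$. So every live $j\le\ell$ has an entry in the $s$-record of $Q_{\ell+s}(x)$ and $Q_{\ell+s}(y)$.

This record contains the tag at $j$. It also determines $\operatorname{rec}(Q_j(x),Q_j(y))$, whose entries are read off from the earlier entries in which the first of the $s$ letters differs. Hence it determines the label at $j$. It remains to specify $\Delta_j$, which leaves $O(1)$ choices for each entry. Now apply Theorem~\ref{thm:labels}(a).
\end{proof}

For distinct $X,Y\in\M_n(\Omega)$, define $\ell=\ell(X,Y)$ by $2^{-\ell-1}<d_W(X,Y)\le2^{-\ell}$. The choice of $\varepsilon$ gives $\ell\ge s+2$. Let
\[
\mathcal D_L=\big\{2^{\ell}\big(\Phi(X)-\Phi(Y)\big):\ \ell=\ell(X,Y),\ \min(\ell,J+s)=L\big\}.
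\]

\begin{lemma}\label{lem:cover}
For all integers $L\ge2$ and $b\ge0$, the set $\mathcal D_L$ can be covered by at most
\[
\exp\big(C(L+b)^\gamma\big)\,2^{2ndb}
\]
balls of radius $C2^{-b}$ in $\ell_1$.
\end{lemma}

\begin{proof}
Index $X,Y$ along an optimal matching. Round every coordinate down to a multiple of $2^{-\ell-b}$, and discard all levels $j>\ell+b$. Since $\Phi$ is Lipschitz and $\|f_j\|_1\le2^{-j}$, this changes $2^\ell(\Phi(X)-\Phi(Y))$ by $O(2^{-b})$. It suffices to count the vectors obtained in this way. Below, $x_a$ and $y_a$ denote the rounded points.

First specify $2^\ell\bmod q$ and, for each $a$, the two vectors
\[
2^\ell x_a\bmod2^s\qquad\text{and}\qquad 2^\ell(y_a-x_a)\in[-2,2]^d .
\]
Their coordinates are multiples of $2^{-b}$, so there are $O(2^{2ndb})$ possibilities. These data determine the first $d$ coordinates of our vector. They also determine $2^\ell(x_a+t)$ and $2^\ell(y_a+t)$ modulo $2^s$ for every $t\in T$.

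Now fix $t$ and two indices $a\ne a'$, and put $z=(x_a+t,x_{a'}+t)$ and $z'=(y_a+t,y_{a'}+t)$. We must determine $2^\ell(f_j(z)-f_j(z'))$ for all $j\le\min(J,\ell+b)$.

\textbf{Levels $j\le\ell-s$.} Each of these $f_j$ is affine on every simplex of $\K_{2^{-\ell}}$. The segment from $z$ to $z'$ meets $O(1)$ such simplices in $[0,1]^{2d}$, and we know its position relative to the lattice $2^{-\ell}\ZZ^{2d}$. So it is enough to know the derivatives of the $f_j$ on these simplices.

By \eqref{eq:fj}, the derivative of $f_j$ is the derivative of $\Gamma$ on $\Delta_j$, tensored with $e_\lambda$. The factor $2^{-j}$ cancels, and the position within $\Delta_j$ plays no role. Thus the code to depth $L$ of the barycenter of a simplex determines the derivatives of all these levels at once.

\textbf{Levels $j>\ell-s$.} These occur only if $\ell<J+s$, in which case $\ell=L$. The data above determine the local coordinates of $z$ and $z'$ at all these levels. Together with the codes of $z$ and $z'$ to depth $L+b$, they determine $f_j(z)$ and $f_j(z')$.

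Over all $t,a,a'$ we have used $O(1)$ codes of depth at most $L+b$. Lemma~\ref{lem:codes} gives the stated bound.
\end{proof}

This is where piecewise linearity on nested triangulations is needed. With smooth bump functions, each live level would contribute a continuously varying coefficient to the derivative, and the number of live levels is unbounded.

\subsection{Reduction to dimension $m$}

The last step is a random projection argument of the kind used for H\"older and almost bi-Lipschitz embeddings in \cite{hunt,olson}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give the argument for general $R$; the theorem is the case $R=0$. Call a pair $X\ne Y$ \emph{eligible} if $d_W(X,Y)\ge R$ or $X$ is $R$-separated.

For each coordinate $e$ of the feature space, choose $g_e$ independently and uniformly from the Euclidean unit ball of $\RR^m$. Put $\mathcal Gz=\sum_ez_eg_e$, so that $\|\mathcal Gz\|\le\|z\|_1$. Let $f=\mathcal G\circ\varphi$. Its pairwise pooling is $F=\mathcal G\circ\Phi$, and both $f$ and $F$ are $O(1)$-Lipschitz.

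Let $z\in\mathcal D_L$ come from an eligible pair. The levels in the definition of $E$ satisfy $j\le\min(\ell,J)\le L$. Proposition~\ref{prop:features} and the weights $(j+1)^{-2}$ therefore give $\|z\|_\infty\gtrsim L^{-2}$. Condition on all the $g_e$ except the one at a largest coordinate of $z$. Comparing volumes gives
\[
\Pr\big(\|\mathcal Gz\|\le\eta\big)\le(CL^2\eta)^m\qquad\text{for every }\eta>0 .
\]

Apply Lemma~\ref{lem:cover} with
\[
b=b_L=\big\lceil D\,(L^\gamma/m+\log_2L)\big\rceil ,
\]
where $D$ is a large constant. Let $C_1 2^{-b}$ be the radius of the balls, with $C_1\ge1$. From each ball that contains a vector coming from an eligible pair, select one such vector. If every selected vector has $\|\mathcal Gz\|>3C_12^{-b}$, then every vector of $\mathcal D_L$ coming from an eligible pair has $\|\mathcal Gz\|\ge2^{-b}$.

The probability that this fails is at most
\[
\exp\big(C(L+b)^\gamma\big)\,2^{2ndb}\,\big(CL^22^{-b}\big)^m .
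\]
Since $m-2nd\ge m/(2nd+1)$, the base-two logarithm of this quantity is at most
\[
C\big(L^\gamma+b^\gamma+m\log_2L\big)-\frac{mb}{2nd+1}.
\]
We have $mb\ge D(L^\gamma+m\log_2L)$, $b\ge D$ and $\gamma<1$. So for large $D$ the failure probability is at most $L^{-2}$.

As $\sum_{L\ge2}L^{-2}<1$, some choice of the vectors $g_e$ succeeds for all $L$ simultaneously. For that choice, every eligible pair satisfies
\begin{equation}\label{eq:final}
\|F(X)-F(Y)\|\ge2^{-\ell-b_L}\ge\frac{d_W(X,Y)}{\Lambda_m(L)},\qquad L=\min\big(\ell(X,Y),J+s\big).
\end{equation}
When $R=0$ all pairs are eligible and $L=\ell(X,Y)$. Rescaling $\Omega$ to $[0,1]^d$ gives the inequality in the theorem. The H\"older statement follows because $\log\Lambda_m(L)=o(L)$ as $L\to\infty$.
\end{proof}

\section{Piecewise linear pooling on restricted domains}\label{sec:separated}

The function in Theorem~\ref{thm:main} is an infinite sum of CPwL functions. By \cite[Theorem~3.1]{reshef}, no finite sum can have an injective pairwise pooling when $n\ge3$. On separated sets, finitely many levels suffice.

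\begin{theorem}\label{thm:cpwl}
Let $0<R\le1/2$ and $m\ge2nd+1$. There is a CPwL function $f:(\RR^d)^2\to\RR^m$ whose pairwise pooling $F$ is $C$-Lipschitz on $\M_n([0,1]^d)$ and satisfies
\[
\|F(X)-F(Y)\|\ge\frac{d_W(X,Y)}{\Lambda_m\big(2+\log(1/R)\big)}
\]
whenever $X$ is $R$-separated or $d_W(X,Y)\ge R$. In particular, on the $R$-separated sets, as $R\to0$:
\begin{enumerate}
\item[(a)] dimension $2nd+1$ suffices for distortion $\exp\big(O((\log1/R)^\gamma)\big)=R^{-o(1)}$;
\item[(b)] dimension $O\big((\log1/R)^\gamma\big)$ suffices for distortion $(\log1/R)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale to $\Omega$ and run the construction with parameter $\varepsilon R$. Then $J$ is finite, so $f$ is CPwL. The bound is \eqref{eq:final}, since $L\le J+s\lesssim2+\log(1/R)$. For (b), take $m=2nd+\lceil(\log1/R)^\gamma\rceil$.
\end{proof}

By Theorem~\ref{thm:labels}(a), there are only $R^{-o(1)}$ labels at the levels $j\le J$. The function $f$ is therefore specified by $R^{-o(1)}$ vectors $g_e$, and one evaluation involves $O((\log1/R)^\gamma)$ of them.

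\subsection{Dependence on the separation and on the arity}

We now show that neither part of Theorem~\ref{thm:cpwl} holds for Deep Sets, and that the loss in (a) cannot be removed entirely. The first part below is the packing argument sketched after Theorem~\ref{thm:main}. The second follows the strategy of \cite{reshef}, which is to find points on whose ordered pairs $f$ behaves in the same way. Ramsey's theorem takes the place of their polytope argument.

\begin{proposition}\label{prop:lower}
Let $m\ge1$, and let $R>0$ be sufficiently small in terms of $n$.
\begin{enumerate}
\item[(a)] For any $f:\RR^d\to\RR^m$, the $1$-ary pooling of $f$ has distortion at least $R^{-1/m}/40$ on the $R$-separated sets in $[0,1]^d$. If this pooling is Lipschitz, it is not lower H\"older with any exponent below $1+1/m$.
\item[(b)] Let $n\ge4$, and let $F$ be the pairwise pooling of a $1$-Lipschitz function $f:(\RR^d)^2\to\RR^m$. There are distinct $R$-separated sets $X,Y$ in $[0,1]^d$ with
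\[
\|F(X)-F(Y)\|\le C(\log1/R)^{-1/(4m)}\,d_W(X,Y).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We work on a coordinate axis. Consider the sites $z_i=3iR$ for $1\le i\le I=\lfloor1/(10R)\rfloor$. A point at site $i$ is in state $0$ if it is at $z_i$, and in state $1$ if it is at $z_i+R$. All other points of our sets are held at fixed $R$-separated positions in $[1/2,1]$.

(a) Normalize the upper Lipschitz constant to $1$. Each increment $f(z_i+R)-f(z_i)$ is a difference of two values of $F$, so it has norm at most $R$. By comparing volumes, two of these increments are within $4I^{-1/m}R$ of each other.

Put points at the two corresponding sites, in states $(0,1)$ for $X$ and $(1,0)$ for $Y$. Then $d_W(X,Y)=2R$ and $\|F(X)-F(Y)\|\le4I^{-1/m}R$. Since $I\ge1/(20R)$, both claims follow.

(b) With $n-4$ points fixed, $F$ has the form $\sum_{a<b\le4}g(x_a,x_b)$ for a symmetric $O(1)$-Lipschitz function $g$. For $0<\eta<1$, color each pair of sites $i<i'$ by the three vectors
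\[
g(z_i+\sigma R,\,z_{i'}+\sigma'R)-g(z_i,z_{i'}),\qquad(\sigma,\sigma')\in\{(0,1),(1,0),(1,1)\},
\]
each rounded to accuracy $\eta R$. This requires at most $(C/\eta)^{3m}$ colors. Take $\eta=C(\log1/R)^{-1/(4m)}$; if this is at least $1$, the claim is trivial. The number of colors is then some $\nu\le(\log1/R)^{3/4}$.

Every $\nu$-coloring of the pairs of a set with at least $\nu^{4\nu}$ elements, $\nu\geq 2$, has a monochromatic set of four elements \cite{ramsey}. For small $R$ we therefore find four sites all of whose pairs have the same color.

Use these sites with states $0110$ for $X$ and $1001$ for $Y$. Each of the words $00,01,10,11$ occurs as a subsequence equally often in both patterns. The rounded vectors cancel, so $\|F(X)-F(Y)\|\le12\eta R$, while $d_W(X,Y)=4R$.
\end{proof}

Thus Deep Sets needs dimension $\Omega(\log(1/R)/\log\log(1/R))$ to reach polylogarithmic distortion, while pairwise pooling needs only $O((\log1/R)^\gamma)$.

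\section{Conclusion, limitations and future work}\label{sec:future}

A single sum over pairs, in dimension $2nd+1$, can preserve Wasserstein distances up to a subpolynomial factor. A sum over points cannot do so in any fixed dimension. The non-injectivity of CPwL Janossy pooling therefore does not lead to a polynomial loss of stability for pairwise models in general.

The results are asymptotic in the resolution, with $n$ and $d$ fixed. The constants depend badly on $n$ and $d$, and we have not tried to estimate them. The function $f$ is designed, with random coefficients, and we make no claim that training would find it. Sorting remains preferable when an exactly bi-Lipschitz map is required.

We have not determined the exact size of the subpolynomial loss. For Lipschitz pairwise pooling in fixed dimension and $n\ge4$, it lies between a power of $\log(1/\delta)$ and $\exp(O((\log1/\delta)^\gamma))$. Our lower bound uses a monochromatic clique, although far weaker color patterns would already produce the cancellation. Narrowing the gap appears to be a question in generalized Ramsey theory. It would also be interesting to know how much further the loss decreases as the arity grows.

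\appendix
\section{Technical Appendix}\label{app}

\subsection{Proof of Theorem~\ref{thm:labels}(a)}

Put $\theta=1/(P+1)$. We may assume $\ell\ge2$. Fix $0\le i\le P$, and consider the entries of an $s$-record whose prefixes have order $i$.

Let $j<j'$ be two such entries with $j'\ge j+s$. The strings differ at some position in $(j,j+s]$, and they agree at all positions in $(j'-L_{i+1}(j'),\,j']$. Hence
\[
j'-j>L_{i+1}(j')\ge (j')^{(i+1)\theta}.
\]
It follows that a subinterval of $[2^p,2^{p+1})$ of length $2^{p(i+1)\theta}$ contains at most $s$ entries of order $i$. Summing over these subintervals and over $p\le\log_2\ell$, the number of entries of order $i$ is
\[
O\big(\ell^{\,1-(i+1)\theta}\log\ell\big).
\]
Each of them can be written with $O(\ell^{\,i\theta}+\log\ell)$ bits, since it consists of a position, the number $i$, a word of length $L_i(j)$, and $2s$ further letters.

Summing over $i$, the whole record can be written with $O(\ell^{1-\theta}\log^2\ell)$ bits. This also bounds its number of entries. Since $\theta>1/(2+\log_2n)$, this quantity is $O(\ell^\gamma)$. \qed

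\subsection{Proof of Theorem~\ref{thm:labels}(b)}

Call a pair $(u,w)$ of real functions on the strings of length $j$ \emph{valid} if
\[
w\ge0,\qquad\supp u\subset\supp w,\qquad|\supp u|\le n .
\]
Its \emph{record sums} are the sums of $u(Q)w(Q')$ over all ordered pairs $(Q,Q')$ with a given value of $\operatorname{rec}(Q,Q')$. Its \emph{label sums} are the corresponding sums over the resonating pairs with a given label. Pairs with $Q=Q'$ are included. We prove two statements together, by induction on $j$.
\begin{itemize}
\item[$(\mathrm A_j)$] If all record sums of a valid pair vanish, then $u=0$.
\item[$(\mathrm B_j)$] If all label sums of a valid pair vanish, then $u=0$.
\end{itemize}
Statement $(\mathrm A_0)$ is immediate, since there is only one string of length $0$.

\begin{lemma}
$(\mathrm A_j)$ implies $(\mathrm B_j)$.
\end{lemma}

\begin{proof}
Suppose that the label sums vanish and $u\ne0$. We construct nonempty sets $U_0\supset U_1\supset\cdots$ with $|U_i|\le n/2^i$. Each $U_i$ will consist of all strings in $\supp u$ that end in a certain word $\omega_i$ of length $L_i(j)$.

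Start with $U_0=\supp u$ and the empty word. If all members of $U_i$ agree in their last $L_{i+1}(j)$ letters, stop. Otherwise, partition $U_i$ according to these letters and let $U_{i+1}$ be a smallest class. Since $n/2^P<2$, the process stops at some $i\le P$.

Let $V$ be the set of all strings of length $j$ whose last $L_{i+1}(j)$ letters are those shared by the members of $U_i$. For $Q\in\supp u$ and arbitrary $Q'$, the following two conditions are equivalent:
\begin{enumerate}
\item[(i)] $Q$ and $Q'$ resonate with order at least $i$, and $Q$ ends in $\omega_i$;
\item[(ii)] $Q\in V$ and $Q'\in V$.
\end{enumerate}
Indeed, under (i) we have $Q\in U_i\subset V$, and $Q'$ shares its last $L_{i+1}(j)$ letters with $Q$. The converse holds because $L_{i+1}(j)\ge\max(L_1(j),L_i(j))$.

Condition (i) can be read from the tag, and the label also contains $\operatorname{rec}(Q,Q')$. Hence each record sum of the valid pair $(u\mathbf 1_V,w\mathbf 1_V)$ is a sum of label sums of $(u,w)$, and so it vanishes. By $(\mathrm A_j)$ we get $u\mathbf 1_V=0$. This contradicts $\emptyset\ne U_i\subset V\cap\supp u$.
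\end{proof}

\begin{lemma}
$(\mathrm A_j)$ and $(\mathrm B_j)$ imply $(\mathrm A_{j+1})$.
\end{lemma}

\begin{proof}
Let $(u,w)$ be a valid pair on the strings of length $j+1$ whose record sums vanish. Write these strings as $Q\alpha$, where $Q$ has length $j$ and $\alpha$ is a letter.

The record of $(Q\alpha,Q'\beta)$ determines that of $(Q,Q')$. So the record sums of
\[
\bar u(Q)=\sum_\alpha u(Q\alpha),\qquad\bar w(Q)=\sum_\alpha w(Q\alpha)
\]
vanish. This pair is valid because $w\ge0$, and $(\mathrm A_j)$ gives $\bar u=0$.

Now fix a letter $\alpha$, and put
\[
u_\alpha(Q)=u(Q\alpha),\qquad w_\alpha(Q)=\sum_{\beta\ne\alpha}w(Q\beta).
\]
If $u_\alpha(Q)\ne0$, then $\bar u(Q)=0$ forces $u(Q\beta)\ne0$ for some $\beta\ne\alpha$, and therefore $w_\alpha(Q)>0$. Thus $(u_\alpha,w_\alpha)$ is valid.

The record of $(Q\alpha',Q'\beta)$ has an entry at $j$ exactly when $Q,Q'$ resonate and $\alpha'\ne\beta$. In that case the entry contains $\alpha'$ and the tag of $(Q,Q')$, while the earlier entries form $\operatorname{rec}(Q,Q')$. So the record determines both $\alpha'$ and $\lambda(Q,Q')$. Every label sum of $(u_\alpha,w_\alpha)$ is therefore a sum of record sums of $(u,w)$, and it vanishes.

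By $(\mathrm B_j)$ we have $u_\alpha=0$. Since $\alpha$ was arbitrary, $u=0$.
\end{proof}

This proves $(\mathrm B_j)$ for all $j$. It remains to obtain a constant independent of $j$ and $w$. Let $w$ be as in Theorem~\ref{thm:labels}(b). The linear map that sends $u\in\RR^{\supp w}$ to its label sums is injective, by $(\mathrm B_j)$. Its matrix has at most $n$ columns and at most $n^2$ nonzero rows, and its entries lie in $\{0,1,\dots,n\}$. After deleting zero rows, there are only finitely many such injective matrices. Their smallest singular values are therefore bounded below by a positive constant depending only on $n$, which gives the claimed inequality. \qed

\end{document}
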